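# The Exact Runtime of Simple Genetic Programming on Parity, and Lower Bounds for Every Function Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mambrini and Oliveto showed that the (1+1) GP, using the function set {XOR} and the complete truth table, needs $2^{\Omega(n/\log n)}$ iterations to evolve the parity of $n$ variables. We determine this runtime asymptotically. Its expectation is $(1+o(1))2^n$, its limit distribution is exponential, and the first optimal tree has a number of leaves of order $2^{n/2}$. We then remove the restriction on the function set. Suppose that $s$ training rows are sampled in each iteration and that all $2n$ literals are terminals. Then every set of binary Boolean functions requires $\Omega(2^n/(ns)^2)$ expected iterations. With positive literals only, every function set still requires $2^{\Omega(n)}$ iterations for polynomial $s$, even to do noticeably better than guessing.

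**Keywords:** Genetic programming · Parity · Runtime analysis

## 1 Introduction

Genetic programming (GP) searches for programs by mutating syntax trees and comparing their outputs with those of a target function. Parity has served as a hard benchmark for this method since Koza's book [10], but it is not known how long even the simplest GP systems take to evolve it.

The runtime analysis of GP began with problems in which fitness depends on the structure of a tree [7]. Mambrini and Oliveto [14] moved on to Boolean targets. Their positive result for conjunctions has since been extended to multi-step mutation [12] and to functionally complete instruction sets [6]. Their main negative result [14, Theorem 4] concerns the (1+1) GP with function set {XOR} and the complete truth table. By a negative drift argument, it needs $2^{\Omega(n/\log n)}$ iterations to evolve parity, with probability $1-2^{-\Omega(n/\log n)}$.

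To our knowledge this is still the best bound for the algorithm. The survey [13] derives from it a superpolynomial bound for resampled training sets, also with multi-step mutation. Recently, Dang, Kalkreuth and Opris [5] proved an exponential lower bound for a different system, Cartesian GP with a linear number of gates. All these results use XOR as the only function, and none has a matching upper bound.

Two older results suggest that the true runtime is $2^n$. Langdon and Poli [11] showed that the density of solutions among large XOR trees falls exponentially with $n$. Garnier, Kallel and Schoenauer [8] found exponential limit laws for the time to hit a needle among bit strings of fixed length. In GP, however, the tree size has no stationary distribution, and the effect of a mutation depends on the history of the run.

For larger function sets one might appeal to the hardness of parities for statistical queries and evolvability [9,17]. That hardness concerns an unknown member of a large class and says nothing about the single parity of all $n$ variables. The same gap has recently been studied for neural networks [1,16].

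In this paper we settle the problem of [14], including the leading constant, and extend the exponential lower bound to every set of binary functions when training sets are resampled.

We borrow several ideas. Viewing the leaves as independent uniform labels goes back to [14, Lemma 2]. Comparing a learner with one that is trained on random labels is the approach of [1,2]. We also use Poisson approximation [3], Rémy's bijection for binary trees [15], and exponential weights in the manner of Combes and Thomas [4].

Section 2 defines the algorithms. Section 3 gives the time and space complexity for the complete truth table (Theorems 1 and 2). Section 4 treats incomplete training sets and arbitrary function sets (Theorems 3 and 4). Section 5 lists what remains open.

## 2 Preliminaries

Let $n\ge2$. The function set $F$ is any non-empty set of Boolean functions of two arguments. The terminal set $L$ is either $L_+=\{x_1,\dots,x_n\}$ or $L_\pm=L_+\cup\{\overline{x}_1,\dots,\overline{x}_n\}$. A *tree* is an ordered full binary tree with internal nodes labelled from $F$ and leaves labelled from $L$. Its *size* $|X|$ is its number of leaves.

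The HVL-Prime operator performs one of three operations, each with probability $1/3$. All choices are uniform and independent.

- **INS** chooses a node, a function, a terminal and a side. The function takes the place of the node. Its children are the terminal, on the chosen side, and the old subtree.
- **DEL** chooses a leaf and replaces its parent by its sibling. It leaves a tree of size 1 unchanged.
- **SUB** chooses a leaf and replaces it by a random terminal.

**Algorithm 1.** (1+1) GP

1. Let $X_0$ be a uniformly random terminal.
2. For $t=1,2,\dots$:
   - create $Y_t$ by applying HVL-Prime $K_t$ times to $X_{t-1}$;
   - set $X_t:=Y_t$ if $f(Y_t)\le f(X_{t-1})$, and $X_t:=X_{t-1}$ otherwise.

The (1+1) GP\* uses a strict inequality instead. The $K_t$ are independent copies of $K$, where $K=1$ (*single-step* mutation, as in [14]) or $K=1+\mathrm{Poisson}(1)$ (*multi-step* mutation). We write $\kappa=E[K]$. Results hold for both mutations unless stated otherwise.

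In [14] the run starts from the empty tree. It reaches our $X_0$ after three iterations in expectation and never becomes empty again, so our results apply to that initialisation too.

The target is $XOR_n=x_1\oplus\dots\oplus x_n$, and $f(X)$ is the number of training rows on which $X$ differs from it. The training set is one of the following.

- *Complete:* all $2^n$ rows.
- *Resampled:* $s\ge1$ independent uniform rows, drawn afresh in each iteration and used for both parent and offspring, as in [6,13].
- *Static:* $s\ge1$ rows fixed before the run.

A tree is *optimal* if it computes $XOR_n$. The runtime $T$ is the first $t$ for which $Y_t$ is optimal. The *correlation* of a tree is
$$\rho(X)=2^{-n}\sum_{x\in\{0,1\}^n}(-1)^{X(x)\oplus XOR_n(x)}.$$
Thus $X$ is correct on a fraction $(1+\rho(X))/2$ of all inputs. Constants in asymptotic notation never depend on $F$ or $s$.

## 3 Analysis for Complete Training Sets

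Throughout this section $F=\{XOR\}$ and $L=L_+$. We identify $x_i$ with the $i$-th unit vector of $\mathbb F_2^n$. A tree is optimal exactly when its leaf labels sum to the all-ones vector $\mathbf 1$. Every other tree errs on $2^{n-1}$ rows, so the (1+1) GP accepts every offspring up to time $T$.

For use in Section 4 we analyse a slightly more general process. The *blind walk* with parameter $\alpha\in[1/4,1]$ is Algorithm 1 with selection replaced by an independent coin that accepts with probability $\alpha$. Up to time $T$, the (1+1) GP is the blind walk with $\alpha=1$. All estimates below are uniform in $\alpha$.

We regard each leaf created by INS or SUB as a new *token*. The random initial leaf is also a token. Let $S_t$ be the set of tokens in $Y_t$. The *skeleton* $\mathcal S$ consists of all random choices other than the labels of the tokens. It determines all sizes and all sets $S_t$. Since the blind walk never inspects a label, the labels are independent and uniform given $\mathcal S$.

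### 3.1 Lower Bound for $XOR_n$

Theorem 1 shows that each iteration succeeds with probability at most $2^{1-n}$. Let $q_d(y)$ be the probability that $d$ independent uniform unit vectors sum to $y$, and let $q_d^*=\max_yq_d(y)$. Write $|y|$ for the number of ones in $y$. Clearly $q_d(y)=0$ unless $|y|\equiv d\pmod 2$.

**Lemma 1.**

(a) *For all $d\ge0$, $q_d(\mathbf 1)\le2^{1-n}$.*

(b) *The sequence $q_d^*$ is non-increasing, and $q_d^*\le2e^{-\min(d,n)/2}$.*

(c) *If $d\ge n^2$ and $|y|\equiv d\pmod2$, then $|q_d(y)-2^{1-n}|\le e^{-2n}$.*

*Proof.* The number $q_d(y)/d!$ is the coefficient of $w^d$ in $\sinh(w/n)^{|y|}\cosh(w/n)^{n-|y|}$. Since $\cosh^2=1+\sinh^2$ and all coefficients are non-negative, $q_d(y)\ge q_d(\mathbf 1)$ whenever $n-|y|$ is even. There are $2^{n-1}$ such $y$, which gives (a).

Adding a further random vector averages the values of $q_d$, so $q_d^*$ does not increase. Fourier inversion gives
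$$q_d(y)=2^{-n}\sum_{v\in\mathbb F_2^n}(-1)^{v\cdot y}\left(1-\frac{2|v|}n\right)^d.$$
Pairing $v$ with $v+\mathbf 1$ yields $q_d^*\le2\big((1+e^{-2d/n})/2\big)^n$. The function $\ln((1+e^{-2z})/2)$ is convex and is at most $-z/2$ at $z=0$ and $z=1$, hence on $[0,1]$. This proves (b).

In (c), the terms $v=0$ and $v=\mathbf 1$ contribute $2^{1-n}$. The others contribute at most $(1-2/n)^d\le e^{-2n}$ in absolute value. □

**Theorem 1.** *For the (1+1) GP with $F=\{XOR\}$, $L=L_+$ and the complete truth table, and for every blind walk,*
$$P(T\le t)\le t\,2^{1-n}\qquad\text{for all }t\ge1.$$

*Proof.* In the blind walk, given $\mathcal S$, the tree $Y_u$ is optimal with probability $q_{|Y_u|}(\mathbf 1)$. Apply Lemma 1(a) and a union bound. □

### 3.2 Exact Time and Space for $XOR_n$

Only about half of the iterations produce a tree whose size has the parity of $n$, so the average success rate is $2^{-n}$. To turn this rate into a runtime (Theorem 2), we show that successes do not come in clusters (Lemma 3).

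In this subsection $n$ is large, $J=4n^2$ and $\ell=n^4$. We also need walks that start from an arbitrary fixed tree. The leaves of that tree keep their labels and do not count as tokens. Iteration $t$ is *good* if
$$|Y_t|\ge\ell,\qquad |Y_t|\equiv n\pmod 2,\qquad |S_t|\ge n^2 .$$
This depends on the skeleton only.

**Lemma 2.** *The following hold for the blind walk, uniformly over the start.*

(a) *Let $0\le t<u$, $k=u-t$ and $j=\min(\lceil k/8\rceil,J)$. The probability that $|Y_u|\ge\ell$ and fewer than $j/4$ tokens of $S_u$ were created after iteration $t$ is at most $2e^{-j/32}$.*

(b) *Fix $z>0$ and let $N=\lfloor z2^n\rfloor$. The expected number of $t\le N$ with $|Y_t|<\ell$ is $o(N)$. The number $\Gamma$ of good $t\le N$ satisfies $E|\Gamma-N/2|=o(N)$.*

*Proof.* Condition on all $K_i$ and all acceptance coins. Then $Y_u$ arises from $X_t$ by a fixed number $r$ of HVL-Prime operations: those of iteration $u$ and those of the accepted iterations in between. Without the conditioning, $r$ dominates $\mathrm{Bin}(k,1/4)$, so Hoeffding's inequality gives
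$$P(r<k/8)\le e^{-k/32}.\tag{1}$$

(a) Suppose $r\ge k/8$, and consider the last $j$ of these operations. If the tree preceding them has size below $\ell-J$, then $|Y_u|<\ell$. Otherwise the size stays at least $\ell-2J\ge4J$ throughout.

Count the surviving tokens that were created within these $j$ operations. A DEL or SUB hits one of them with probability at most $1/4$. The count therefore has increments in $[-1,1]$ with conditional mean at least $\frac23-\frac23\cdot\frac14=\frac12$. By the Azuma–Hoeffding inequality it ends below $j/4$ with probability at most $e^{-j/32}$. Adding (1) proves (a).

(b) Under repeated HVL-Prime operations the sizes $m_0,m_1,\dots$ have the law of
$$m_r=\max(V_r,1-V_r),\tag{2}$$
where $V$ is a random walk from $m_0$ with steps uniform in $\{-1,0,1\}$. Hence $P(m_r=m)=O(r^{-1/2})$, uniformly in $m_0$ and $m$. Together with (1),
$$\sum_{t\le N}P(|Y_t|<\ell)=O(\ell\sqrt N)=o(N).$$
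By (a), the expected number of $t\le N$ with $|Y_t|\ge\ell$ and $|S_t|<n^2$ is at most $8J+2Ne^{-J/32}=o(N)$.

It remains to consider the parity of the size. Let $\eta_r=E[(-1)^{m_r}]$. An operation changes this parity with probability $2/3$ unless the size is 1. Thus $|\eta_{r+1}|\le|\eta_r|/3+P(m_r=1)$, and $\eta_r=O(r^{-1/2})$. Conditioning on the first $t$ iterations and using (1), we obtain
$$\big|E[(-1)^{|Y_t|+|Y_u|}]\big|=O\big((u-t)^{-1/2}\big).$$
So $\sum_{t\le N}(-1)^{|Y_t|}$ has second moment $O(N^{3/2})=o(N^2)$, which completes the proof. □

Let $I_t$ indicate that $t$ is good and $Y_t$ is optimal. By Lemma 1(c), from any start,
$$E[I_t\mid\mathcal S]=(1+O(e^{-n}))\,2^{1-n}\quad\text{for good }t.\tag{3}$$

**Lemma 3.** *Let $1\le t<u$ and $k=u-t$. From any start,*
$$E[I_tI_u]=\begin{cases}O\big(2^{-n}e^{-\min(k,n)/256}\big)&\text{if }k<8J,\\ O(4^{-n})&\text{if }k\ge8J.\end{cases}$$
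*From a random initial leaf we also have $E[I_tI_u]=O(2^{-n}/n)$.*

*Proof.* Let $d$ be the number of tokens of $S_u$ created after iteration $t$. Their labels do not affect $I_t$. Fixing all other labels first gives
$$E[I_tI_u\mid\mathcal S]\le2^{2-n}\,q^*_d\,\mathbb 1[u\text{ good}].$$
By Lemma 2(a), the expectation of the right side is at most $2^{2-n}\big(2e^{-j/32}+q^*_{\lceil j/4\rceil}\big)$. If $k<8J$, then $j\ge k/8$ and Lemma 1(b) gives the first bound. If $k\ge8J$, then $j=4n^2$ and Lemma 1(c) gives the second.

Now start from a random leaf, so that every leaf is a token. If $S_t\ne S_u$, some token lies in exactly one of the two trees. Given all other labels, at most one of its $n$ values makes that tree optimal. Hence $E[I_tI_u\mid\mathcal S]\le2^{1-n}/n$ in this case.

If $S_t=S_u$ and $u$ is good, then the last operation of iteration $u$ created no token. It must have deleted one particular leaf from a tree with more than $\ell$ leaves, which has probability at most $1/\ell$. Altogether $E[I_tI_u]\le2^{1-n}(1/n+1/\ell)$. □

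We use the following case of [3, Theorem 1]. Consider finitely many indicators $I_t$ with total mean $\mu$. Suppose that each $t$ has an index set $B_t\ni t$ such that $I_t$ is independent of the family $(I_u)_{u\notin B_t}$. Then
$$\Big|P\Big(\sum_tI_t=0\Big)-e^{-\mu}\Big|\le\sum_t\sum_{u\in B_t}E[I_t]E[I_u]+\sum_t\sum_{u\in B_t\setminus\{t\}}E[I_tI_u].\tag{4}$$

**Theorem 2.** *Consider the (1+1) GP with $F=\{XOR\}$, $L=L_+$ and the complete truth table. As $n\to\infty$, for every fixed $z>0$:*

(a) *$E[T]=(1+o(1))\,2^n$ and $P(T>z2^n)\to e^{-z}$;*

(b) *$P\big(|Y_T|>z2^{n/2}\big)\to e^{-z\sqrt{3/\kappa}}$.*

*Part (a) holds for every blind walk started from a random leaf.*

*Proof.* We work with the blind walk, continued beyond $T$.

*Step 1: a tail bound.* From an arbitrary start let $Z=\sum_{t\le2^n}I_t$. Lemma 2(b) and (3) give $E[Z]=1+o(1)$, and Lemma 3 gives $E[Z^2]=O(1)$. Thus $P(Z>0)\ge E[Z]^2/E[Z^2]\ge c$ for an absolute constant $c>0$. By the Markov property, $P(T>i2^n)\le(1-c)^i$ for all integers $i\ge0$. So the variables $T/2^n$ are uniformly integrable, and the claim about $E[T]$ will follow from the limit law.

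*Step 2: tokens are short-lived.* From now on the walk starts from a random leaf. Put $N=\lfloor z2^n\rfloor$, $A=2^{2n/3}$ and $D=\lceil2^{3n/4}\rceil$. Let $\mathcal D$ be the event that $S_t\cap S_u=\emptyset$ for all $t,u\le N$ with $u-t>D$.

By (2) and Kolmogorov's inequality, $\max_{t\le N}|X_t|>A$ has probability $O(N/A^2)=o(1)$. A token in $S_t\cap S_u$ belongs to each of $X_t,\dots,X_{u-1}$. While the size is at most $A$, an iteration removes a given token with probability at least $\alpha/(3A)\ge1/(12A)$. Hence
$$P(\mathcal D^c)\le o(1)+NA\,e^{-D/(12A)}=o(1).$$

*Step 3: the limit law.* Given a skeleton in $\mathcal D$, the indicators $I_1,\dots,I_N$ satisfy the hypothesis of (4) with $B_t=\{u\le N:|u-t|\le D\}$. The first sum in (4) is $O(ND4^{-n})=o(1)$. By Lemma 3, the expectation of the second sum over the skeleton is at most
$$O(N2^{-n})\sum_{k<8J}\min\Big(\frac1n,\;e^{-\min(k,n)/256}\Big)+O(ND4^{-n})=O\Big(\frac{\log n}n\Big).$$
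By Lemma 2(b) and (3), the conditional mean $\mu$ tends to $z$ in probability.

An optimal tree in an iteration that is not good has size below $\ell$. By Lemmas 1(a) and 2(b), such a tree appears by time $N$ with probability $o(1)$. Therefore
$$E\,\big|P(T>z2^n\mid\mathcal S)-e^{-z}\big|\to0,\tag{5}$$
which proves (a).

*Step 4: the size.* Let $\alpha=1$. By (2) and Donsker's theorem, the process $2^{-n/2}|X_{\lfloor z2^n\rfloor}|$, $z\ge0$, converges weakly to $\sqrt{2\kappa/3}\,|B(z)|$, where $B$ is standard Brownian motion. The sizes are functions of $\mathcal S$. So by (5), $T/2^n$ converges jointly with this process to an exponential variable $U$ of mean 1 that is independent of $B$. The continuous mapping theorem gives
$$2^{-n/2}|Y_T|\Rightarrow\sqrt{2\kappa/3}\,|B(U)|.$$
The characteristic function of $B(U)$ is $1/(1+\omega^2/2)$. Hence $|B(U)|$ is exponential with mean $1/\sqrt2$, and (b) follows. □

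## 4 Analysis for Incomplete Training Sets

We first show that resampling leaves the runtime for $F=\{XOR\}$ asymptotically unchanged. We then prove lower bounds for all function sets.

### 4.1 Analysis for $XOR_n$ with the Minimal Function Set

**Corollary 1.** *Consider the single-step (1+1) GP or (1+1) GP\* with $F=\{XOR\}$ and resampled training sets of any size $s=s(n)$. If $L=L_+$, then Theorems 1 and 2(a) hold. If $L=L_\pm$, then $P(T\le2^n)\ge(1-e^{-1})/2-o(1)$.*

*Proof.* Erase all negations from the trees, and follow the run until the first offspring with $|\rho|=1$. If a mutation leaves the erased tree unchanged, the selection decision does not affect that tree and may be replaced by a coin.

Otherwise the errors of parent and offspring are affine functions of the input with distinct non-zero linear parts. On a uniform row they are independent fair bits. The fitness values then tie with probability $p=\binom{2s}s4^{-s}\le1/2$. So the offspring is accepted with probability $(1+p)/2$, or $(1-p)/2$ under strict selection. The erased trees thus form a blind walk, which settles the case $L=L_+$.

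For $L_\pm$, exchanging $x_1$ and $\overline x_1$ preserves the law of the run up to the first offspring with $|\rho|=1$, and it negates that offspring. Hence, conditional on its time of creation, that offspring is optimal with probability $1/2$. □

### 4.2 Analysis for $XOR_n$ with Arbitrary Function Sets

With other functions in $F$, selection depends on the leaf labels, and these are no longer independent. We replace independence by reversibility (Lemma 4) and show that random trees are nearly uncorrelated with parity (Lemma 5). An algorithm trained on random labels therefore sees little correlation (Lemma 6). Theorems 3 and 4 transfer such estimates to the real algorithm.

Let $\mathcal T_m$ be the set of trees of size $m$ and $\pi_m$ the uniform distribution on it. Let $\pi=\sum_{m\ge1}\pi_m$, which is an infinite measure. For a function $\psi$ we write $\pi(\psi)=\sum_X\pi(X)\psi(X)$, and similarly for $\pi_m$. Let $Q$ be the transition kernel of HVL-Prime and $M=E[Q^K]$ that of a whole mutation. Note that $M\ge Q/e$ entrywise.

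**Lemma 4.** *$Q$ and $M$ are reversible with respect to $\pi$. Moreover, $3\pi(X)Q(X,Y)$ is a distribution on $\mathcal T_m\times\mathcal T_{m+1}$ with marginals $\pi_m$ and $\pi_{m+1}$.*

*Proof.* Consider pairs consisting of a tree in $\mathcal T_m$ and one of its $2(2m-1)|F||L|$ insertions. They are in bijection with pairs consisting of a tree in $\mathcal T_{m+1}$ and one of its $m+1$ leaves, the inverse map being deletion of that leaf [15]. So both $3\pi(X)Q(X,Y)$ and $3\pi(Y)Q(Y,X)$ equal the fraction of pairs that link $X$ with $Y$. This also gives the marginals. Within $\mathcal T_m$ the kernel $Q$ is symmetric. Finally, powers and mixtures preserve reversibility. □

**Lemma 5.** *There are absolute constants $C,c_0>0$ such that for all $F$ and $m$:*

(a) *$\pi_m(\rho^2)\le2^{1-n}$ if $L=L_\pm$;*

(b) *$\pi_m(|\rho|)\le Cm^{3/2}2^{-c_0n}$ for both terminal sets.*

*Proof.* (a) Encode truth values as $\pm1$, and fix the shape and the internal labels. The tree is then a $\pm1$-valued function $G$ of its $m$ leaf values, whose Fourier coefficients satisfy $\sum_S\hat G(S)^2=1$. If leaf $j$ carries the variable $x_{i_j}$ with sign $\sigma_j$, then
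$$\rho=\sum_{S\subseteq\{1,\dots,m\}}\hat G(S)\prod_{j\in S}\sigma_j\cdot\mathbb 1\big[\text{each of }1,\dots,n\text{ occurs an odd number of times in }(i_j)_{j\in S}\big].$$
Averaging over the signs removes the cross terms of $\rho^2$. The mean of $\rho^2$ is therefore $\sum_S\hat G(S)^2q_{|S|}(\mathbf 1)\le2^{1-n}$.

(b) For $L_\pm$ this follows from (a), so let $L=L_+$. If $F$ contains only XOR or its negation, then $\pi_m(|\rho|)=q_m(\mathbf 1)\le2^{1-n}$. Otherwise $F$ contains a function $G^*$ whose output is determined by some value $v^*$ of one argument, say the left one.

Evaluate a tree recursively from left to right. Skip the right subtree of a $G^*$ node whenever its left child is a leaf with value $v^*$. Let $H$ be the number of leaves read. For a fixed tree, this procedure is a decision tree in the input $x$. The inputs with $H<n$ thus split into subcubes that have a free variable and on which the tree is constant. Parity is balanced on each of them, so
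$$|\rho(X)|\le P_x(H\ge n).\tag{6}$$

Now grow a random tree in which each node is a leaf with probability $1/2$ and all labels are uniform. It is finite almost surely. It has size $m$ with probability
$$\frac1m\binom{2m-2}{m-1}2^{1-2m}=\Omega(m^{-3/2}),$$
and its law given this size is $\pi_m$. By (6), it suffices to show that $P(H\ge n)=2^{-\Omega(n)}$ for this tree and a uniform $x$.

Except with probability $e^{-n/8}$, at least $n/4$ bits of $x$ equal $v^*$. Fix such an $x$. An internal root skips its right subtree with probability at least $\delta=\frac1{16}\cdot\frac12\cdot\frac14$. This event depends only on the root label and the left subtree.

Let $\nu=1+\delta^2/4$, let $H_h$ count the leaves read at depth less than $h$, and put $y_h=E[\nu^{H_h}]$. Then $y_0=1$. If the root is internal and never skips, its two subtrees contribute $y_h^2$. A skip replaces the factor $y_h$ of the right subtree by 1, and the factor of the left subtree is always at least 1. Hence
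$$y_{h+1}\le\frac\nu2+\frac12\big(y_h^2-\delta(y_h-1)\big).$$
The right side is increasing for $y_h\ge1$ and has the fixed point $1+\delta/2$. So $E[\nu^H]\le2$ by induction and monotone convergence, and $P(H\ge n)\le2\nu^{-n}$. □

We now introduce the comparison process for resampled training sets. Let $a(X,Y)$ be the probability that offspring $Y$ is accepted against parent $X$, and let $d(X,Y)$ be the fraction of inputs on which they disagree. One row contributes $\pm1$ to $f(Y)-f(X)$ with probabilities
$$\frac{d(X,Y)}2\pm\frac{\rho(X)-\rho(Y)}4,$$
and contributes $0$ otherwise.

The *null process* is the same algorithm with the target output of every sampled row replaced by an independent fair bit. Both probabilities then become $d(X,Y)/2$. So its acceptance probability $b(X,Y)$ is symmetric in $X$ and $Y$. Coupling the $s$ rows gives
$$|a(X,Y)-b(X,Y)|\le\frac s4\,|\rho(X)-\rho(Y)|.\tag{7}$$

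Let $P_0$ and $E_0$ refer to the null process, and let $R_0$ be the transition kernel of its current tree. Since $R_0(X,Y)=M(X,Y)b(X,Y)$ for $Y\ne X$, the kernel $R_0$ is reversible with respect to $\pi$. Consequently, under $P_0$ the tree $X_u$ has density $R_0^u\mathbb 1_{\mathcal T_1}$ with respect to $\pi$. For non-strict selection $b\ge1/2$, so $R_0\ge M/2$ entrywise.

**Lemma 6.** *For non-strict selection, $L=L_\pm$ and all $t\ge1$,*
$$W_t:=\sum_{u=0}^tE_0[\rho(X_u)^2]=O(nt2^{-n}).$$

*Proof.* Inner products and norms are those of $L^2(\pi)$. Let $\lambda=1/(2t)$ and $\beta=1-\lambda$, and define
$$g=\sum_{u\ge0}\beta^uR_0^u\mathbb 1_{\mathcal T_1},\qquad g_m=\pi_m(g).$$
Since $\beta^t\ge1/2$, we have $W_t\le2\pi(g\rho^2)$. Also $0\le g\le1/\lambda$ and $\pi(g)=1/\lambda$, so $g\in L^2(\pi)$. It satisfies
$$g-\beta R_0g=\mathbb 1_{\mathcal T_1}.\tag{8}$$

*A uniform bound on $g$.* The value $g(X)$ is the expected discounted number of visits to $\mathcal T_1$ from $X$. The null process is invariant under permuting and negating variables, so $g$ equals $g_1$ on all of $\mathcal T_1$. By the strong Markov property, $g\le g_1$ everywhere.

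Taking the inner product of (8) with $g$ gives
$$g_1=\lambda\|g\|^2+\frac\beta2\sum_{X,Y}\pi(X)R_0(X,Y)\big(g(X)-g(Y)\big)^2.$$
Using $\beta\ge1/2$, $R_0\ge Q/(2e)$, Lemma 4 and Jensen's inequality, we get
$$g_1\ge\frac1{2t}\sum_mg_m^2+\frac1{12e}\sum_m(g_m-g_{m+1})^2.$$
In particular $g_m\to0$. By the Cauchy–Schwarz inequality,
$$g_1^2=\sum_m(g_m-g_{m+1})(g_m+g_{m+1})\le\sqrt{12e\,g_1}\cdot2\sqrt{2t\,g_1}.$$
Thus $g\le g_1\le17\sqrt t$.

*Large trees.* Let $\theta=(4t\,E[\cosh K])^{-1/2}\le1$, so that
$$E[\cosh(\theta K)]\le1+\theta^2E[\cosh K]=1+\lambda/2.$$
For an integer $i$ let $w(X)=e^{\theta\min(|X|-1,i)}$ and $\varphi=wg$. By reversibility,
$$\langle w^2g,R_0g\rangle=\sum_{X,Y}\pi(X)R_0(X,Y)\varphi(X)\varphi(Y)\cosh\Big(\ln\frac{w(X)}{w(Y)}\Big)\le\Big(1+\frac\lambda2\Big)\|\varphi\|^2.$$
The inequality uses $2\varphi(X)\varphi(Y)\le\varphi(X)^2+\varphi(Y)^2$ and the fact that an iteration changes the size by at most $K$.

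The inner product of (8) with $w^2g$ now gives $g_1\ge\frac\lambda2\|\varphi\|^2$. Letting $i\to\infty$, we obtain
$$\sum_me^{2\theta(m-1)}g_m^2\le4t\,g_1=O(t^{3/2}).$$
For $m^*=\lceil n/\theta\rceil=O(n\sqrt t)$, the Cauchy–Schwarz inequality yields
$$\sum_{m>m^*}g_m=O\big(t^{3/4}\theta^{-1/2}e^{-\theta m^*}\big)=O(te^{-n}).$$
By Lemma 5(a), $\pi(g\rho^2)\le g_1m^*2^{1-n}+O(te^{-n})=O(nt2^{-n})$. □

**Theorem 3.** *Consider the (1+1) GP with any function set $F$, with $L=L_\pm$, and with resampled training sets of size $s$. For all $t\ge1$ and $0<\varepsilon\le1$,*
$$P\Big(\max_{u\le t}|\rho(X_u)|\ge\varepsilon\Big)=O\big(n(\varepsilon^{-2}+ns^2)\,t\,2^{-n}\big).$$
*In particular, $P(T\le t)=O(n^2s^2t2^{-n})$ and $E[T]=\Omega(2^n/(ns)^2)$.*

*Proof.* Let $R$ be the transition kernel of the current tree in the real algorithm. It vanishes wherever $R_0$ does. Define
$$\chi(X)=\sum_{Y:\,R_0(X,Y)>0}\frac{(R(X,Y)-R_0(X,Y))^2}{R_0(X,Y)}.$$
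Replacing a terminal by itself shows that $R_0(X,X)\ge1/(6en)$. We use this and Jensen's inequality for the term $Y=X$, and $b\ge1/2$ for the other terms. With (7) and $M\le2R_0$,
$$\chi(X)\le(2+6en)\sum_YM(X,Y)\big(a(X,Y)-b(X,Y)\big)^2\le3ns^2\big(\rho(X)^2+2(R_0\rho^2)(X)\big).$$
Hence $\sum_{u<t}E_0[\chi(X_u)]\le9ns^2W_t$.

The likelihood ratio
$$\Lambda_u=\prod_{i<u}\frac{R(X_i,X_{i+1})}{R_0(X_i,X_{i+1})}$$
is a $P_0$-martingale, and $\Lambda_{u+1}-\Lambda_u$ has conditional variance $\Lambda_u^2\chi(X_u)$. Let $\tau$ be the first $u$ with $\Lambda_u\ge2$. Orthogonality of martingale increments gives
$$E_0\big[(\Lambda_{\min(\tau,t)}-1)^2\big]\le4\sum_{u<t}E_0[\chi(X_u)]\le36ns^2W_t.$$
Since $y\le2(y-1)^2$ for $y\ge2$, it follows that
$$P(\tau\le t)=E_0[\Lambda_\tau\mathbb 1_{\tau\le t}]\le72ns^2W_t.$$

Let $\mathcal E$ be the event in the theorem. On $\{\tau>t\}$ we have $\Lambda_t<2$. So by Markov's inequality,
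$$P(\mathcal E)\le P(\tau\le t)+2P_0(\mathcal E)\le(72ns^2+2\varepsilon^{-2})W_t.$$
Lemma 6 gives the first claim. An optimal offspring is always accepted, so the others follow with $\varepsilon=1$. □

For polynomial $s$, reaching a constant success probability thus takes $2^n/\mathrm{poly}(n)$ iterations with every function set. By Corollary 1, this is tight up to the polynomial factor.

The last theorem has a smaller exponent but also covers positive literals, strict selection and static training sets. In particular, it applies to Koza's set $\{AND,OR,NAND,NOR\}$ with $L=L_+$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for large $n$, both algorithms, both terminal sets and every $F$. Suppose that either*

(a) *the training set is resampled, $s\le2^{cn}$ and $t\le2^{cn}$, or*

(b) *the training set is an arbitrary static set of $s$ rows and $t\le2^{cn/s}$.*

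*Then, with probability at least $1-2^{-cn}$, all of $Y_1,\dots,Y_t$ satisfy $|\rho|\le2^{-cn}$. In particular, none of them is optimal.*

*Proof.* Take $c=c_0/20$. Every tree $Z$ of the first $t$ iterations has expected size at most $3t\le3\cdot2^{cn}$. Suppose that $Z$ has density at most $2^{cn}$ with respect to $\pi$. Apply Lemma 5(b) to the sizes up to $2^{5cn}$ and Markov's inequality to the larger sizes. This gives
$$E|\rho(Z)|\le2^{cn}\cdot C\,2^{12.5cn}\,2^{-20cn}+3\cdot2^{-4cn}=O(2^{-4cn}).\tag{9}$$
If (9) holds for $Y_1,\dots,Y_t$, then some $|\rho(Y_u)|$ exceeds $2^{-cn}$ with probability $O(2^{-2cn})$. By Lemma 4, an upper bound on the density of $X_{u-1}$ is also one for $Y_u$.

(a) In the null process all densities are at most 1, so (9) applies there. Couple the real and null processes so that they use the same mutations until their acceptance decisions first differ. By (7), this happens within $t$ iterations with probability at most
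$$\frac s4\sum_{u=1}^tE_0\big[|\rho(X_{u-1})|+|\rho(Y_u)|\big]=O(2^{-2cn}).$$
The total failure probability is $O(2^{-2cn})$.

(b) Let $h_u$ be the density of $X_u$ in the real process. We claim that $h_u(X)\le(u+1)^{s-f(X)}$, which holds for $u=0$. By Lemma 4,
$$h_{u+1}(X)=\sum_YM(X,Y)\Big(h_u(Y)\,\mathbb 1[\text{parent }Y\text{ accepts }X]+h_u(X)\,\mathbb 1[\text{parent }X\text{ rejects }Y]\Big).$$
Put $k=s-f(X)$ and consider the bracket.

- If $f(Y)<f(X)$, it is zero.
- If $f(Y)=f(X)$, exactly one indicator is 1, so it is at most $(u+1)^k$.
- If $f(Y)>f(X)$, then $k\ge1$ and it is at most $(u+1)^{k-1}+(u+1)^k\le(u+2)^k$.

This proves the claim. So $Y_1,\dots,Y_t$ have densities at most $t^s\le2^{cn}$, and (9) applies. □

Part (b) gives a superpolynomial runtime for every static training set with $s=o(n/\log n)$ rows, however it is designed. This range cannot be extended to $s=n$. Take $F=\{XOR\}$, $L=L_+$ and the $n$ unit vectors as rows. Then $f$ counts the variables that occur an even number of times. At fitness $i$, an insertion improves $f$ with probability at least $i/(3en)$, so $E[T]=O(n\log n)$.

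## 5 Conclusions

With XOR as its only function and the complete truth table, the (1+1) GP evolves parity in $(1+o(1))2^n$ expected iterations. It returns a tree with about $2^{n/2}$ leaves, although $n$ leaves suffice. With resampled training sets of polynomial size, no set of binary functions avoids exponential time. When all literals are available, no such set gains more than a polynomial factor over XOR alone.

Three questions remain open.

1. The constant in Theorem 4 is very small, and we do not know whether the exponent of Theorem 3 holds for positive literals.
2. Our bounds for general $F$ cover neither large static training sets nor the complete truth table, where selection can detect exponentially small correlations.
3. Lemma 4 relies on the deletion of single leaves, so general function sets with subtree deletion [6] need a different argument.
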